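# A matrix criterion for the relaxed extragradient method of Yao, Liou and Kang, sharp for λ ≤ 2α

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational inequality; Fixed point; Strict pseudocontraction; Viscosity approximation; Lyapunov function

**Abstract.** Yao, Liou and Kang proposed a viscosity iteration for a common solution of two problems: a system of variational inequalities with α- and β-inverse strongly monotone operators and steps λ, μ, and the fixed point problem of a strict pseudocontraction. We relate its convergence to an explicit 3 × 3 matrix. Assume that a common solution exists and that the viscosity weights satisfy the usual vanishing and divergence conditions. If λ ≤ 2α, or if λ > 2α and the iteration is sufficiently damped, uniform positive definiteness of the matrix implies strong convergence. If the relaxation weights are constant and the matrix has a negative eigenvalue, convergence fails for some problem of dimension at most four. In these two regimes, this determines the convergence region for constant relaxation weights up to its boundary. For λ > 2α with less damping we prove convergence on a smaller region, and an orbit of period five shows that the criterion itself can fail there.

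## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The variational inequality for $A:C\to H$ asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Takahashi and Toyoda [1] studied how to find a solution that is also fixed by a nonexpansive mapping. Ceng, Wang and Yao [2] replaced the single inequality by the following system for $(x^*,y^*)\in C\times C$:

$$
\begin{cases}\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}
$$

Here $\lambda,\mu>0$, and $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone. Given also a $k$-strict pseudocontraction $S$ and a $\rho$-contraction $Q$ of $C$, Yao, Liou and Kang [3] considered

$$
\begin{cases}z_n=P_C(x_n-\mu Bx_n),\\ y_n=\alpha_nQx_n+(1-\alpha_n)P_C(z_n-\lambda Az_n),\\ x_{n+1}=\beta_nx_n+\gamma_nP_C(z_n-\lambda Az_n)+\delta_nSy_n,\end{cases}\tag{1.2}
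$$

with $\beta_n+\gamma_n+\delta_n=1$. Their Theorem 3.2 gives strong convergence to a common solution when $C$ is bounded and

$$
\lambda<2\alpha,\quad\mu<2\beta,\quad\rho<\tfrac12,\quad(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n,
$$

under further limit conditions on the weights. These inequalities force $k<\frac12$. Later papers, such as [4–6], add further problems to the scheme. To our knowledge, they retain the restrictions that make each factor of the iteration nonexpansive.

The closest general results that go beyond nonexpansive factors are the composition rules for conically averaged operators of Bartz, Dao and Phan [7] and Giselsson and Moursi [8]. To compare them with our result, put

$$
\nu_A=\frac{2\alpha}{\lambda}-1,\qquad\nu_B=\frac{2\beta}{\mu}-1,\qquad\nu_n=(1-k)\frac{\gamma_n+\delta_n}{\delta_n}-1,
$$

$$
M_n(\kappa)=\begin{pmatrix}\nu_A+\kappa&\kappa&\kappa\\ \kappa&\nu_B+\kappa&\kappa\\ \kappa&\kappa&\nu_n+\kappa\end{pmatrix}.\tag{1.3}
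$$

The hypotheses of [3] give $\nu_A,\nu_B>0$ and $\nu_n\ge0$. In the estimates of [7,8], the two projections and the relaxation contribute squares with coefficients $1,1,\beta_n$. That approach therefore requires positive definiteness of $M_n(\kappa)$ at

$$\kappa=(1+1+1/\beta_n)^{-1}=\frac{\beta_n}{1+2\beta_n}.$$

We prove that for $\lambda\le2\alpha$ the correct value is

$$\kappa=\min\{\beta_n,\tfrac12\}.$$

The same value is correct for $\lambda>2\alpha$ when $\beta_n$ stays above an explicit bound. Theorem 3.2 gives sufficiency for variable weights, possibly unbounded $C$, and all $k,\rho<1$. Theorem 3.4 gives necessity of positive semidefiniteness for constant weights.

The gain is visible even for classical steps. Take $\lambda=\alpha$, $\mu=\beta$, $\beta_n=\frac12$ and $\delta_n=\delta$. Then [3] needs at least $\delta\le\frac12(1-k)$, the composition rules need $\delta<\frac35(1-k)$, and the true threshold is $\frac23(1-k)$.

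Two cases are not settled. We do not decide convergence when the matrix is positive semidefinite and singular. Also, for $\lambda>2\alpha$ without the damping bound, we prove sufficiency only at $\kappa=\beta_n/(1+\beta_n)$, assuming $\limsup\beta_n<1$. This still improves the value obtained from [7,8], and Example 3.5 shows that $\min\{\beta_n,\frac12\}$ can be wrong there.

The proof replaces $\|x_n-x^*\|^2$ by an energy that uses the subdifferential structure of both normal cones. The idea of exploiting such structure comes from the multiplier method of Zames and Falb [9]; see also [10]. Related Lyapunov arguments appear in Abbas and Attouch [11] for forward–backward methods and in Santamaria [12] for Douglas–Rachford splitting with variable relaxation. The final limiting argument follows the usual viscosity pattern [13].

## 2. Preliminaries

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

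$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

It is then $1/\alpha$-Lipschitz. Expanding the square shows that $I-\lambda A$ is Lipschitz with constant

$$L=\max\{1,\lambda/\alpha-1\}.$$

A mapping $S:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$

For $p\in\operatorname{Fix}(S)$ this gives

$$2\langle y-Sy,y-p\rangle\ge(1-k)\|y-Sy\|^2,\qquad y\in C.\tag{2.1}$$

A *$\rho$-contraction* is a $\rho$-Lipschitz mapping with $0\le\rho<1$. The point $P_Cw\in C$ is characterized by

$$\langle w-P_Cw,x-P_Cw\rangle\le0,\qquad x\in C.\tag{2.2}$$

From now on $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, and

$$G=P_C(I-\lambda A)P_C(I-\mu B),\qquad\Gamma=\operatorname{Fix}(G),\qquad\Omega=\Gamma\cap\operatorname{Fix}(S).$$

The mapping $G$ is Lipschitz, but it need not be nonexpansive.

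**Lemma 2.1** ([2]). *A pair $(x^*,y^*)$ solves (1.1) if and only if $x^*\in\Gamma$ and $y^*=P_C(x^*-\mu Bx^*)$.*

**Lemma 2.2** ([14]). *The fixed point set of a strict pseudocontraction $S:C\to C$ is closed and convex. If $y_n\in C$, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$.*

**Lemma 2.3.** *Let $\lambda/\alpha+\mu/\beta\le4$. Then $\Gamma$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$, then $x\in\Gamma$.*

**Proof.** System (1.1) is the variational inequality on $C\times C$ for the Lipschitz operator

$$\mathcal A(x,y)=(\lambda Ay+x-y,\ \mu Bx+y-x).$$

For two pairs $w=(x,y)$ and $w'=(x',y')$, put $d=(x-x')-(y-y')$. Then

$$
\begin{aligned}
\langle\mathcal Aw-\mathcal Aw',w-w'\rangle
&\ge\|d\|^2+\lambda\alpha\|Ay-Ay'\|^2+\lambda\langle Ay-Ay',d\rangle\\
&\quad+\mu\beta\|Bx-Bx'\|^2-\mu\langle Bx-Bx',d\rangle\\
&\ge\Big(1-\frac\lambda{4\alpha}-\frac\mu{4\beta}\Big)\|d\|^2\ge0.
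\end{aligned}
$$

By Minty's lemma for continuous monotone operators [15, Chapter III], $w^*\in C\times C$ is a solution if and only if $\langle\mathcal Aw,w-w^*\rangle\ge0$ for all $w\in C\times C$. So the solution set is convex, and hence so is $\Gamma$. Continuity of $G$ makes $\Gamma$ closed.

For the last claim, pass to a subsequence along which $z_n=P_C(x_n-\mu Bx_n)\rightharpoonup z$, and put $w_n=(Gx_n,z_n)$. By (2.2) and $x_n-Gx_n\to0$, we have $\liminf\langle\mathcal Aw_n,w-w_n\rangle\ge0$ for each $w\in C\times C$. Monotonicity gives $\langle\mathcal Aw,w-(x,z)\rangle\ge0$. Thus $(x,z)$ solves (1.1). □

**Lemma 2.4.** *Suppose that $t_n\in[0,1]$, $\sum t_n=\infty$, and $a_{n+1}\le(1-t_n)a_n+t_nb$ for all large $n$. Then $\limsup a_n\le b$.*

**Proof.** Iterate $(a_{n+1}-b)_+\le(1-t_n)(a_n-b)_+$. □

## 3. Main results

We begin with the energy estimate for one relaxation step towards an arbitrary point $u\in C$. The energy does not depend on the relaxation weight, so that weight may change at every step.

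**Lemma 3.1.** *Let $p\in\Gamma$ and $0<\varepsilon\le\frac12$. Fix one of the following cases, which specifies the admissible $\theta\in[0,1)$ and a number $\kappa=\kappa(\theta)$:*

- (a) *$\lambda\le2\alpha$, $\ \theta+\nu_A\ge\varepsilon$, $\ \kappa=\min\{\theta,\frac12\}$;*
- (b) *$\lambda>2\alpha$, $\ \theta-(1-\theta)L^2\ge\varepsilon$, $\ \kappa=\frac12$;*
- (c) *$\lambda>2\alpha$, $\ \varepsilon\le\theta\le1-\varepsilon$, $\ \kappa=\theta/(1+\theta)$.*

*There are constants $c,K>0$ and a function $F:C\to\mathbb R$, all independent of $\theta$, such that*

$$c\|x-p\|^2\le F(x)\le K\|x-p\|^2,\qquad x\in C,\tag{3.1}$$

*and the following holds. For every admissible $\theta$ and all $x,u\in C$ there are $d_A,d_B\in H$ with*

$$
\begin{aligned}
\frac{F(\theta x+(1-\theta)u)-F(x)}{1-\theta}
&\le\|u-p\|^2-\|Gx-p\|^2-c\|x-Gx\|^2\\
&\quad-(\nu_A-\varepsilon)\|d_A\|^2-(\nu_B-\varepsilon)\|d_B\|^2\\
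&\quad-(\kappa-\varepsilon)\|u-Gx-d_A-d_B\|^2.
\end{aligned}\tag{3.2}
$$

**Proof.** *Step 1. Notation and basic inequalities.*

Put $q=P_C(p-\mu Bp)$. For $x\in C$ let $z=P_C(x-\mu Bx)$, and define

$$X=x-p,\qquad Z=z-q,\qquad V=Gx-p,$$

$$b=\mu(Bx-Bp),\qquad r=X-b-Z,\qquad a=\lambda(Az-Aq),\qquad s=Z-a-V,$$

$$f=-\langle p-\mu Bp-q,Z\rangle,\qquad g=-\langle q-\lambda Aq-p,V\rangle.$$

Write $\omega=(X,Z,V,b,r,a,s)$. Primes denote the same quantities at another point $x'\in C$. Applying (2.2) to the two projections gives

$$f'-f\ge\langle r,Z'-Z\rangle,\qquad g'-g\ge\langle s,V'-V\rangle.\tag{3.3}$$

All these quantities vanish at $p$. Taking each of the two points in turn to be $p$, we get

$$0\le f\le\langle r,Z\rangle,\qquad0\le g\le\langle s,V\rangle.\tag{3.4}$$

Consider the quadratic forms

$$J_B=\|X\|^2-\|X-b\|^2-\nu_B\|b\|^2,\qquad J_A=\|Z\|^2-\|Z-a\|^2-\nu_A\|a\|^2,$$

$$N_1=\|X\|^2-\nu_B\|b\|^2-\|r\|^2,\qquad N_2=N_1-\nu_A\|a\|^2-\|s\|^2.$$

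The linear relations $X-b=r+Z$ and $Z-a=s+V$ give

$$
\begin{aligned}
N_1&=J_B+2\langle r,Z\rangle+\|Z\|^2,\\
N_2&=J_B+2\langle r,Z\rangle+J_A+2\langle s,V\rangle+\|V\|^2.
\end{aligned}\tag{3.5}
$$

Now put $\sigma=1-\theta$ and $x'=\theta x+\sigma u$. For any quantity $\xi$, write

$$\dot\xi=(\xi'-\xi)/\sigma,\qquad\hat\xi=\xi+\dot\xi,\qquad\bar\xi=\xi+\tfrac12\dot\xi.$$

Thus $\hat X=u-p$. Every quadratic form $N$ satisfies

$$\frac{N(\omega')-N(\omega)}\sigma=N(\hat\omega)-N(\omega)-\theta N(\dot\omega).\tag{3.6}$$

By inverse strong monotonicity, $J_A$ and $J_B$ are nonnegative at both $\omega$ and $\dot\omega$. Adding (3.3) to its version with the points exchanged gives $\langle\dot r,\dot Z\rangle\ge0$ and $\langle\dot s,\dot V\rangle\ge0$. We also have

$$\|\dot a\|\le\frac\lambda\alpha\|\dot Z\|,\qquad\max\{\|\dot s\|,\|\dot V\|\}\le\|\dot s+\dot V\|\le L\|\dot Z\|.\tag{3.7}$$

Finally, $\dot f\ge\langle r,\dot Z\rangle$ by (3.3), and $\dot f\ge-f/\sigma$ since $f'\ge0$. The same reasoning applies to $g$. Hence, for $0\le w\le1$,

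$$\dot f+\frac{1-w}\sigma f\ge w\langle r,\dot Z\rangle,\qquad\dot g+\frac{1-w}\sigma g\ge w\langle s,\dot V\rangle.\tag{3.8}$$

In Steps 2 and 3 we construct an energy $E=E(x)\ge\frac12\|Z\|^2$ such that

$$
\begin{aligned}
\dot E&\le\|\hat X\|^2-\|V\|^2-(\nu_A-\varepsilon)\|d_A\|^2-(\nu_B-\varepsilon)\|d_B\|^2\\
&\quad-(\kappa-\varepsilon)\|\hat X-V-d_A-d_B\|^2-c_0\big(\|\hat b\|^2+\|\hat r\|^2+\|\hat a\|^2+\|\hat s\|^2\big),
\end{aligned}\tag{3.9}
$$

where $c_0>0$ is independent of $\theta,x,u$.

*Step 2. Cases (a) and (b).*

Let $N=\frac12(N_1+N_2)$ and

$$E=N(\omega)-f-g.$$

By (3.4) and (3.5), $E\ge\frac12\|Z\|^2$. Set $\tau=\min\{(1-\varepsilon)\theta,\frac12\}$ in case (a). Set $\tau=\frac12$ in case (b), where necessarily $\theta>\frac12$. In both cases

$$(1-\varepsilon)\kappa\le\tau\le\min\{\theta,\tfrac12\},\qquad 1-2\tau\le2\sigma.$$

Thus (3.8) with $w=2\tau$ gives

$$\dot f+2f\ge2\tau\langle r,\dot Z\rangle,\qquad\dot g+2g\ge2\tau\langle s,\dot V\rangle.$$

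The three terms on the right of (3.6) satisfy

$$
\begin{aligned}
N(\hat\omega)&=\|\hat X\|^2-\nu_B\|\hat b\|^2-\|\hat r\|^2-\tfrac12\big(\nu_A\|\hat a\|^2+\|\hat s\|^2\big),\\
N(\omega)&\ge\|V\|^2+2f+2g+\tfrac12\big(\nu_A\|a\|^2+\|s\|^2\big),\\
\theta N(\dot\omega)&\ge2\tau\langle\dot r,\dot Z\rangle+\tfrac\theta2\big(\|\dot Z\|^2+\|\dot V\|^2+2\langle\dot s,\dot V\rangle+J_A(\dot\omega)\big).
\end{aligned}
$$

Combine these estimates using $\frac12(\|\xi\|^2+\|\hat\xi\|^2)=\|\bar\xi\|^2+\frac14\|\dot\xi\|^2$. The result is $\dot E\le\|\hat X\|^2-\|V\|^2-\Phi$, where

$$
\begin{aligned}
\Phi&=\nu_B\|\hat b\|^2+\nu_A\|\bar a\|^2+\Big(\|\hat r\|^2+2\tau\langle\hat r,\dot Z\rangle+\tfrac\tau2\|\dot Z\|^2\Big)\\
&\quad+\Big(\|\bar s\|^2+2\tau\langle\bar s,\dot V\rangle+\tfrac\tau2\|\dot V\|^2\Big)+\Psi,\\
\Psi&=\tfrac{\theta-\tau}2\big(\|\dot Z\|^2+\|\dot V\|^2+2\langle\dot s,\dot V\rangle\big)+\tfrac\theta2J_A(\dot\omega)+\tfrac14\big(\nu_A\|\dot a\|^2+\|\dot s\|^2\big).
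\end{aligned}
$$

Put $d_B=\hat b$, $d_A=\bar a$, $R_1=\hat r+\frac12\dot Z$ and $R_2=\bar s+\frac12\dot V$. Since $\dot a+\dot s+\dot V=\dot Z$, we have

$$R_1+R_2=\hat X-V-d_A-d_B.$$

Completing the squares gives

$$
\Phi=\nu_B\|d_B\|^2+\nu_A\|d_A\|^2+2\tau\big(\|R_1\|^2+\|R_2\|^2\big)+(1-2\tau)\big(\|\hat r\|^2+\|\bar s\|^2\big)+\Psi.\tag{3.10}
$$

We claim that, for some $c_1>0$ independent of $\theta,x,u$,

$$\Psi\ge c_1\big(\tau\|\dot Z\|^2+\tau\|\dot V\|^2+\|\dot a\|^2+\|\dot s\|^2\big).\tag{3.11}$$

In case (a) we have $\nu_A\ge0$ and $\theta-\tau\ge\varepsilon\theta$, so

$$\Psi\ge\tfrac{\varepsilon\theta}2\big(\|\dot Z\|^2+\|\dot V\|^2\big)+\tfrac14\big(\nu_A\|\dot a\|^2+\|\dot s\|^2\big).$$

By (3.7), $\theta\|\dot Z\|^2+\nu_A\|\dot a\|^2\ge\frac\varepsilon4\|\dot a\|^2$, and (3.11) follows.

In case (b), use $\frac14\ge\frac{\theta-\tau}2$, $\frac\theta2\ge\frac14$ and $J_A(\dot\omega)+\nu_A\|\dot a\|^2=\|\dot Z\|^2-\|\dot s+\dot V\|^2$. They give

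$$
\begin{aligned}
\Psi&\ge\big(\tfrac\theta2-\tfrac14\big)\big(\|\dot Z\|^2+\|\dot s+\dot V\|^2\big)+\tfrac14\big(\|\dot Z\|^2-\|\dot s+\dot V\|^2\big)\\
&=\tfrac\theta2\|\dot Z\|^2-\tfrac{1-\theta}2\|\dot s+\dot V\|^2\ \ge\ \tfrac\varepsilon2\|\dot Z\|^2.
\end{aligned}
$$

Now (3.7) yields (3.11) in this case too.

To deduce (3.9), first note that

$$2(1-\varepsilon)\tau\big(\|R_1\|^2+\|R_2\|^2\big)\ge(1-\varepsilon)^2\kappa\|R_1+R_2\|^2\ge(\kappa-\varepsilon)\|R_1+R_2\|^2.$$

Remove the left side of this inequality from (3.10), together with $(\nu_A-\varepsilon)\|d_A\|^2+(\nu_B-\varepsilon)\|d_B\|^2$. What remains is

$$\varepsilon\big(\|\hat b\|^2+\|\bar a\|^2\big)+2\varepsilon\tau\big(\|R_1\|^2+\|R_2\|^2\big)+(1-2\tau)\big(\|\hat r\|^2+\|\bar s\|^2\big)+\Psi.$$

This dominates a fixed positive multiple of $\|\hat b\|^2+\|\hat r\|^2+\|\hat a\|^2+\|\hat s\|^2$. To see this, use (3.11), the relations $\hat a=\bar a+\frac12\dot a$ and $\hat s=\bar s+\frac12\dot s$, and

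$$
\begin{aligned}
\|\hat r\|^2&\le(1-2\tau)\|\hat r\|^2+4\tau\|R_1\|^2+\tau\|\dot Z\|^2,\\
\|\bar s\|^2&\le(1-2\tau)\|\bar s\|^2+4\tau\|R_2\|^2+\tau\|\dot V\|^2.
\end{aligned}
$$

This proves (3.9).

*Step 3. Case (c).*

Take $E=N_1(\omega)-2f$, so that $E\ge\|Z\|^2$. By (3.4), (3.5), and (3.8) with $w=\theta$,

$$N_1(\omega)\ge\|V\|^2+2f+\nu_A\|a\|^2+\|s\|^2,$$

$$N_1(\dot\omega)\ge\|\dot Z\|^2+2\langle\dot r,\dot Z\rangle,\qquad\dot f+f\ge\theta\langle r,\dot Z\rangle.$$

With $R=\hat r+\dot Z$, identity (3.6) gives

$$\dot E\le\|\hat X\|^2-\|V\|^2-\big(\nu_B\|\hat b\|^2+\nu_A\|a\|^2+\|s\|^2+\theta\|R\|^2+(1-\theta)\|\hat r\|^2\big).$$

Put $d_B=\hat b$ and $d_A=a$. Then $s+R=\hat X-V-d_A-d_B$, and

$$(1-\varepsilon)\big(\|s\|^2+\theta\|R\|^2\big)\ge(\kappa-\varepsilon)\|s+R\|^2.$$

The remainder, formed as in Step 2, is at least $\varepsilon^2(\|\hat b\|^2+\|a\|^2+\|s\|^2+\|R\|^2+\|\hat r\|^2)$. It controls $\dot Z=R-\hat r$, and therefore $\dot a$ and $\dot s$ by (3.7). So (3.9) holds.

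*Step 4. Definition of $F$.*

Put $F=E+\frac{c_0}4\|X-V\|^2$. By (3.6),

$$\frac{\|X'-V'\|^2-\|X-V\|^2}\sigma\le\|\hat b+\hat r+\hat a+\hat s\|^2-\|X-V\|^2.$$

Together with (3.9), this proves (3.2). The lower bound in (3.1) follows from $E\ge\frac12\|Z\|^2$ and $\|V\|\le L\|Z\|$. Since $\nu_A,\nu_B>-1$, we have $E\le\|X\|^2+\|a\|^2+\|b\|^2$. The upper bound now follows from Lipschitz continuity. □

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $\lambda,\mu>0$. Let $S:C\to C$ be a $k$-strict pseudocontraction with $\Omega\ne\emptyset$, and let $Q:C\to C$ be a $\rho$-contraction, where $k,\rho\in[0,1)$. Suppose that the sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}$ in $[0,1]$ satisfy:*

- (i) *$\beta_n+\gamma_n+\delta_n=1$ and $\delta_n>0$;*
- (ii) *$\alpha_n\to0$ and $\sum\alpha_n\delta_n=\infty$;*
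- (iii) *the least eigenvalue of the matrix $M_n(\kappa_n)$ in (1.3) has a positive lower limit.*

*Here one of the following alternatives is assumed, and it specifies $\kappa_n$:*

- (a) *$\lambda\le2\alpha$, and $\kappa_n=\min\{\beta_n,\frac12\}$;*
- (b) *$\lambda>2\alpha$, $\ \liminf\beta_n>L^2/(1+L^2)$ with $L=\lambda/\alpha-1$, and $\kappa_n=\min\{\beta_n,\frac12\}$;*
- (c) *$\lambda>2\alpha$, $\ \limsup\beta_n<1$, and $\kappa_n=\beta_n/(1+\beta_n)$.*

*Then $\Omega$ is closed and convex. For every $x_0\in C$, the sequence $\{x_n\}$ in (1.2) converges strongly to the unique point $x^*=P_\Omega Qx^*$. Moreover, $z_n\to y^*=P_C(x^*-\mu Bx^*)$, and $(x^*,y^*)$ solves (1.1).*

**Proof.** *Step 1. The point $x^*$ is well defined.*

Choose $\ell>0$ with $M_n(\kappa_n)\succeq\ell I$ for all large $n$. Since $\kappa_n\le\frac12$, the matrix $M_n(\frac12)$ is then positive definite too. Its leading $2\times2$ minor is

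$$\big(\nu_A+\tfrac12\big)\big(\nu_B+\tfrac12\big)-\tfrac14=\frac{\alpha\beta}{\lambda\mu}\Big(4-\frac\lambda\alpha-\frac\mu\beta\Big).\tag{3.12}$$

So Lemma 2.3 applies, and with Lemma 2.2 it shows that $\Omega$ is closed and convex. The contraction $P_\Omega Q$ has a unique fixed point $p=x^*$.

Choose $0<\varepsilon\le\min\{\frac12,\ell/14\}$ so small that $\theta=\beta_n$ is admissible in the corresponding case of Lemma 3.1 for all large $n$. This is possible by the assumed alternative and the inequality $\nu_A+\beta_n\ge\nu_A+\kappa_n\ge\ell$. Let $F$ be given by that lemma, and put

$$F_n=F(x_n),\qquad v_n=Gx_n,\qquad h_n=y_n-v_n=\alpha_n(Qx_n-v_n),$$

$$e_n=y_n-Sy_n,\qquad D_n=\|x_n-v_n\|^2+\|e_n\|^2.$$

Below, $n$ is large. The constants $c\in(0,1]$ and $K>0$ do not depend on $n$ and may change from line to line.

*Step 2. We have*

$$F_{n+1}\le F_n-c\delta_nD_n+2\delta_n\langle h_n,v_n-p\rangle+K\delta_n\|h_n\|^2.\tag{3.13}$$

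Omit the index on vectors, and let $t=\delta_n/(1-\beta_n)\in(0,1]$. Then $x_{n+1}=\beta_nx+(1-\beta_n)u$, where

$$u=(1-t)v+tSy=v+t(h-e)\in C.$$

Put $d_S=te$. By (2.1) and $\nu_nt^2=(1-k)t-t^2$,

$$
\begin{aligned}
\|u-p\|^2-\|v-p\|^2&=2t\langle h,v-p\rangle-2t\langle e,y-p\rangle+2t\langle e,h\rangle+t^2\|h-e\|^2\\
&\le2t\langle h,v-p\rangle-\nu_n\|d_S\|^2+2t\|e\|\|h\|+t\|h\|^2.
\end{aligned}
$$

Take $d_A,d_B$ from Lemma 3.1 and set $\Sigma=d_A+d_B+d_S$. Then $u-v-d_A-d_B=th-\Sigma$, and Young's inequality gives

$$-(\kappa_n-\varepsilon)\|th-\Sigma\|^2\le-(\kappa_n-2\varepsilon)\|\Sigma\|^2+Kt\|h\|^2.$$

Define

$$\mathcal M=\nu_A\|d_A\|^2+\nu_B\|d_B\|^2+\nu_n\|d_S\|^2+\kappa_n\|\Sigma\|^2,\qquad\mathcal N=\|d_A\|^2+\|d_B\|^2+\|d_S\|^2.$$

Since $\|\Sigma\|^2\le3\mathcal N$, inequality (3.2) yields

$$\frac{F_{n+1}-F_n}{1-\beta_n}\le-c\|x-v\|^2-\mathcal M+7\varepsilon\mathcal N+2t\langle h,v-p\rangle+2t\|e\|\|h\|+Kt\|h\|^2.$$

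Applying $M_n(\kappa_n)\succeq\ell I$ in each orthonormal coordinate gives $\mathcal M\ge\ell\mathcal N$. Also,

$$\mathcal M+\mathcal N\ge(1+\nu_n)\|d_S\|^2=(1-k)t\|e\|^2.$$

Therefore

$$\mathcal M-7\varepsilon\mathcal N\ge\tfrac12\mathcal M\ge\frac{\ell(1-k)}{2(1+\ell)}\,t\|e\|^2.$$

Absorb $2t\|e\|\|h\|$ by Young's inequality and multiply by $1-\beta_n$. Since $(1-\beta_n)t=\delta_n\le1-\beta_n$, we obtain (3.13).

*Step 3. The sequence $\{x_n\}$ is bounded.*

Put $\chi_n=2\langle Qp-p,v_n-p\rangle$. By (3.1), $F_n\le K(\|v_n-p\|^2+D_n)$. Hence

$$
\begin{aligned}
2\langle Qx_n-v_n,v_n-p\rangle&\le2\rho\|x_n-p\|\|v_n-p\|-2\|v_n-p\|^2+\chi_n\\
&\le-(1-\rho)\|v_n-p\|^2+KD_n+\chi_n\\
&\le-cF_n+KD_n+\chi_n.
\end{aligned}
$$

Since $Q$ and $G$ are Lipschitz, (3.1) also gives $\|h_n\|^2\le K\alpha_n^2(1+F_n)$. Substitute both estimates in (3.13) and use $\alpha_n\to0$. For large $n$,

$$F_{n+1}\le(1-c\alpha_n\delta_n)F_n-c\delta_nD_n+\alpha_n\delta_n(\chi_n+K\alpha_n).\tag{3.14}$$

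Fix these values of $c$ and $K$. Since $|\chi_n|=O(\sqrt{F_n})$, we have $\chi_n+K\alpha_n\le\frac c2F_n+K'$ for a constant $K'$. Lemma 2.4 shows that $\{F_n\}$ is bounded, and hence so is $\{x_n\}$.

*Step 4. For each $\eta>0$ there is $j\in\mathbb N$ such that $\chi_n\le\eta+jD_n$ for all $n\ge j$.*

Otherwise there are indices $n_j\ge j$ with $\chi_{n_j}>\eta+jD_{n_j}$. As $\{\chi_n\}$ is bounded, $D_{n_j}\to0$. Also $h_n\to0$. Along a further subsequence, $x_{n_j}$, $v_{n_j}$ and $y_{n_j}$ therefore have a common weak limit $\tilde x$. Lemmas 2.2 and 2.3 give $\tilde x\in\Omega$. By (2.2) for $P_\Omega$,

$$\eta\le2\langle Qp-p,\tilde x-p\rangle\le0,$$

which is a contradiction.

*Step 5. $x_n\to x^*$.*

Fix $\eta>0$ and take $j$ from Step 4. For large $n$ we have $j\alpha_n\le c$ and $K\alpha_n\le\eta$. Then (3.14) gives

$$F_{n+1}\le(1-c\alpha_n\delta_n)F_n+2\eta\alpha_n\delta_n.$$

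By Lemma 2.4, $\limsup F_n\le2\eta/c$. Thus $F_n\to0$, and $x_n\to p$ by (3.1). The remaining assertions follow from continuity and Lemma 2.1. □

For the converse, we need a way to simulate projections onto two different sets by the single projection in (1.2).

**Lemma 3.3.** *Let $C_1,C_2\subset\mathbb R^d$ be nonempty compact convex sets. Let $A_0,B_0:\mathbb R^d\to\mathbb R^d$ be $\alpha$- and $\beta$-inverse strongly monotone, and put*

$$G_0=P_{C_2}(I-\lambda A_0)P_{C_1}(I-\mu B_0).$$

*Let $\psi_i=\eta\operatorname{dist}(\cdot,C_i)$, where $\eta>0$ is so small that $\psi_1,\psi_2\le1$ on $C_1\cup C_2$. Define the closed convex set*

$$C=\{(\xi,h_1,h_2)\in\mathbb R^{d+2}:h_1\ge\psi_1(\xi),\ h_2\ge\psi_2(\xi)\}.$$

*For every bounded $D\subset C$ there are $\alpha$- and $\beta$-inverse strongly monotone mappings $A,B$ on $C$ such that $G(\xi,h_1,h_2)=(G_0\xi,1,0)$ on $D$.*

**Proof.** For $T>0$ define

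$$B(\xi,h_1,h_2)=(B_0\xi,\,T/\mu,\,-1/\mu),\qquad A(\xi,h_1,h_2)=(A_0\xi,\,-1/\lambda,\,T/\lambda).$$

These mappings have the required constants. The first forward step gives $(w,h_1-T,h_2+1)$, where $w=\xi-\mu B_0\xi$. Put $\zeta=P_{C_1}w$. Then $(\zeta,0,h_2+1)\in C$. If $T\ge h_1$, every $(\xi',h_1',h_2')\in C$ satisfies

$$\langle w-\zeta,\xi'-\zeta\rangle+(h_1-T)h_1'\le\big(\|w-\zeta\|-\eta(T-h_1)\big)\operatorname{dist}(\xi',C_1).$$

For large $T$ the right side is nonpositive, uniformly on $D$. By (2.2), the first projection is $(\zeta,0,h_2+1)$. The second forward step gives $(\zeta-\lambda A_0\zeta,1,h_2+1-T)$. For large $T$, the same argument shows that its projection is $(G_0\xi,1,0)$. □

**Theorem 3.4.** *Fix $\alpha,\beta,\lambda,\mu>0$ and $k\in[0,1)$. Let $(\beta_n,\gamma_n,\delta_n)=(\theta,\gamma,\delta)$ be constant nonnegative weights with sum $1$ and $\delta>0$. Let $\alpha_n\in[0,1)$ tend to $0$. Suppose that $M_0(\min\{\theta,\frac12\})$ has a negative eigenvalue.*

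*Then, in a space of dimension at most four, there are a closed convex set $C$, mappings $A,B,S$ with the constants $\alpha,\beta,k$, a constant mapping $Q$, and a point $x_0\in C$ such that $\Omega$ is a single point and the sequence (1.2) does not converge to it.*

**Proof.** Write $\nu_S=\nu_0$, $\sigma=1-\theta$ and $t=\delta/\sigma$. Let $j$ range over the labels $A,B,S$. Choose real numbers $\xi_j$ with

$$\Delta:=\sum\nu_j\xi_j^2+\min\{\theta,\tfrac12\}\Big(\sum\xi_j\Big)^2<0.$$

For small $\tau>0$ define the complex numbers

$$m_j=\frac{\nu_j+e^{i(1+\nu_j)\xi_j\tau}}{1+\nu_j}=1+i\xi_j\tau+O(\tau^2),\qquad m=m_Am_Bm_S.$$

Each $m_j$ lies on the boundary of the disc $\{w\in\mathbb C:|w|^2+\nu_j|1-w|^2\le1\}$. Therefore

$$|m|^2=1-\tau^2\sum\nu_j\xi_j^2+O(\tau^3),\qquad m=1+i\tau\sum\xi_j+O(\tau^2).$$

Put $\varphi=\frac12\arg m$. For small $\tau$ we obtain

$$|\theta+\sigma m|^2=\theta+\sigma|m|^2-\theta\sigma|1-m|^2=1-\sigma\Delta\tau^2+O(\tau^3)>1\quad\text{if }\theta\le\tfrac12,\tag{3.15}$$

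$$|m|^2\cos^4\varphi=1-\Delta\tau^2+O(\tau^3)>1\quad\text{if }\theta>\tfrac12.\tag{3.16}$$

After fixing $\tau$, move $m_S$ slightly into the interior of its disc, so that the relevant strict inequality persists. On $\mathbb C=\mathbb R^2$, consider multiplication by

$$A_0=\frac{1-m_A}\lambda,\qquad B_0=\frac{1-m_B}\mu,\qquad S_0=1-\frac{1-m_S}t.$$

Membership of the discs means $2\operatorname{Re}(1-m_j)\ge(1+\nu_j)|1-m_j|^2$. So $A_0$ and $B_0$ are $\alpha$- and $\beta$-inverse strongly monotone, and

$$|S_0|^2<1+k|1-S_0|^2.\tag{3.17}$$

In particular, $S_0\ne1$.

*Case 1: $\theta\le\frac12$.* Take $C=\mathbb C$, $(A,B,S)=(A_0,B_0,S_0)$, $Q=0$ and $x_0=1$. Then $\Omega=\{0\}$ and

$$x_{n+1}=(\theta+\sigma m-\alpha_n\delta S_0m_Am_B)\,x_n.$$

If $\tau$ and the perturbation of $m_S$ are small, these factors are uniformly close to $1-\alpha_n\delta$. Since $\sup\alpha_n<1$, none of them vanishes. By (3.15), $|x_n|\to\infty$.

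*Case 2: $\theta>\frac12$.* Put $\zeta=m_Bm_Se^{-i\varphi}\cos\varphi$, and take the segments $C_1=[0,\zeta]$ and $C_2=[0,1]$. Then $P_{C_1}(m_Bm_S)=\zeta$. By (3.16), $\operatorname{Re}(m_A\zeta)=|m|\cos^2\varphi>1$. Hence $G_0(m_S)=1$, and also $G_0(0)=0$.

Form $C\subset\mathbb C\times\mathbb R^2$ as in Lemma 3.3, and define $S:C\to C$ by

$$S(\xi,h_1,h_2)=\big(S_0\xi,\ \max\{1,\psi_1(S_0\xi)\},\ \psi_2(S_0\xi)\big).$$

By (3.17), we can take $\eta$ so small that $(1+2\eta^2)|S_0|^2\le1+k|1-S_0|^2$. Then $S$ is a $k$-strict pseudocontraction. Its only fixed point is $p=(0,1,0)$.

Put $v=(1,1,0)\in C$ and $x_0=(1-t)v+tSv$. The first coordinate of $x_0$ is $m_S\ne0$. Lemma 3.3 with $D=\{p,x_0\}$ provides $A,B$ such that $Gp=p$ and $Gx_0=v$. Thus $\Omega=\{p\}$. With $Q\equiv v$, the iteration gives $y_n=v$ and $x_n=x_0\ne p$ for all $n$. □

The next example shows that the lower bound on $\beta_n$ in Theorem 3.2(b) cannot simply be deleted.

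**Example 3.5.** *For some $\lambda\in(2\alpha,4\alpha)$ there are data in $\mathbb R^7$ with $\Omega\ne\emptyset$, and constant weights with $\beta_n=\frac12$, such that $M_0(\frac12)$ is positive definite but (1.2) diverges for every choice of $\{\alpha_n\}\subset[0,1]$.*

**Proof.** Let $e_j$, $j\in\mathbb Z/5\mathbb Z$, be the standard basis of $\mathbb R^5$, and let $\Pi e_j=e_{j+1}$. Coordinates are listed in the order $0,\dots,4$. For small $\tau>0$ put

$$r=(1,0,-26,0,0),\qquad s=-(78,39,20,11,6),$$

$$x=e_0+\tau r,\qquad v=2\Pi x-x,\qquad u=v+\tau s.$$

Let $C_1=\operatorname{conv}\{e_j\}$ and $C_2=\operatorname{conv}\{\Pi^jv\}$. Note that $x=\sum_{l\ge1}2^{-l}\Pi^{-l}v\in C_2$.

Since $r_0>r_j$ for $j\ne0$, the projection $P_{C_1}$ equals $e_0$ near $x$. Up to $O(\tau)$, the numbers $\langle s,\Pi^jv\rangle$ equal $2s_{j+1}-s_j$, that is, $0,-1,-2,-1,-150$. Hence $P_{C_2}u=v$ for small $\tau$.

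Next, $\frac12(e_0+u)=\Pi(e_0+\frac\tau2\pi)$, where

$$\pi=2r+\Pi^{-1}(s-r)=(-37,6,-63,-6,-79).$$

For $j\ne0$,

$$\big\|(I-\Pi^j)\tfrac12(e_0+u)\big\|^2=2+\tau(2\pi_0-\pi_j-\pi_{-j})+O(\tau^2).$$

The coefficient of $\tau$ is $-1$ for $j=\pm1$ and $-5$ for $j=\pm2$. Fix $\tau$ small enough. For $\lambda=4\alpha$, the mapping

$$T_0e_j=\Pi^j\Big(e_0+\frac{2\alpha}\lambda(u-e_0)\Big)$$

strictly decreases all distances between the five points. It therefore remains nonexpansive for some $\lambda\in(2\alpha,4\alpha)$. By Kirszbraun's theorem [16], it extends to a nonexpansive mapping of $\mathbb R^5$. Then $A_0=(I-T_0)/(2\alpha)$ is $\alpha$-inverse strongly monotone, and $(I-\lambda A_0)e_j=\Pi^ju$.

Take $B_0=0$. There is $\varrho>0$ such that the five closed balls of radius $\varrho$ about the points $\Pi^jx$ are disjoint, and $G_0=\Pi^jv$ on the $j$th ball.

Take $k=0$, $\beta_n=\frac12$, $\delta_n=\delta$ and $\gamma_n=\frac12-\delta$. Since $\nu_A+\frac12>0$, the matrix $M_0(\frac12)$ is positive definite when $\mu$ and $\delta$ are small. Require also $\delta\operatorname{diam}C_2\le\varrho/2$.

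Apply Lemma 3.3 with $D=C_2\times\{(1,0)\}$, and identify $D$ with $C_2$. Let $S=I$ and $Q\equiv x_0=x$. Since $G(D)\subset D$, Brouwer's theorem gives $\Omega\ne\emptyset$. The iterates remain in $D$ and satisfy

$$x_{n+1}=\tfrac12(x_n+G_0x_n)+\alpha_n\delta(x-G_0x_n).$$

Since $\frac12(x+v)=\Pi x$, induction gives $\|x_n-\Pi^nx\|\le\varrho$. Thus $\{x_n\}$ visits the five disjoint balls cyclically. □

Our first corollary contains Theorem 3.2 of [3].

**Corollary 3.6.** *Let $C,A,B,S,Q$ be as in Theorem 3.2, with $\lambda<2\alpha$ and $\mu<2\beta$. Assume (i), (ii), $(\gamma_n+\delta_n)k\le\gamma_n$ and $\liminf\beta_n>0$. Then $x_n\to x^*=P_\Omega Qx^*$.*

**Proof.** Here $\nu_A,\nu_B>0$ and $\nu_n\ge0$. For some $\kappa>0$ and all large $n$, the quadratic form of $M_n(\kappa_n)$ dominates the positive definite form $\nu_A\xi_1^2+\nu_B\xi_2^2+\kappa(\xi_1+\xi_2+\xi_3)^2$. Apply Theorem 3.2(a). □

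**Corollary 3.7.** *Fix $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$ and $k\in[0,1)$. Let $(\beta_n,\gamma_n,\delta_n)=(\theta,\gamma,\delta)$ be constant weights satisfying (i), with $\theta>0$. Let $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put*

$$\Lambda=\frac\lambda{2\alpha-\lambda}+\frac\mu{2\beta-\mu}+\max\Big\{2,\frac1\theta\Big\},\qquad\delta^*=(1-k)(1-\theta)\frac\Lambda{\Lambda-1}.$$

*If $\delta<\delta^*$, then $x_n\to x^*=P_\Omega Qx^*$ for all data as in Theorem 3.2. If $\delta>\delta^*$, this fails for some such data.*

**Proof.** Let $\kappa=\min\{\theta,\frac12\}$, so that $\Lambda=1/\nu_A+1/\nu_B+1/\kappa$. Minimizing the quadratic form of $M_0(\kappa)$ over its first two variables gives $(\nu_0+1/\Lambda)\xi_3^2$. This coefficient has the sign of $\delta^*-\delta$. Apply Theorems 3.2(a) and 3.4. □

Because $\delta_n$ may tend to zero, the weights can also be chosen without knowing $k$ or $\rho$.

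**Corollary 3.8.** *Let $C,A,B,S,Q$ be as in Theorem 3.2, with $\lambda/\alpha+\mu/\beta<4$. Take*

$$\alpha_n=(n+1)^{-1/2},\qquad\beta_n=\tfrac9{10},\qquad\delta_n=\tfrac1{10}\alpha_n,\qquad\gamma_n=\tfrac1{10}-\delta_n.$$

*Then $x_n\to x^*=P_\Omega Qx^*$.*

**Proof.** Conditions (i) and (ii) are immediate. Since $L<3$, alternative (a) or (b) holds, with $\kappa_n=\frac12$. The leading $2\times2$ block of $M_n(\frac12)$ has positive diagonal entries, so it is positive definite by (3.12). As $\nu_n\to\infty$, condition (iii) follows. □
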